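\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cvloi}{\overset{\mathcal{L}}{\underset{N\to\infty}{\longrightarrow}}}

\title{Sensitivity indices in general metric spaces:\\ asymptotic normality by rows and columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The sensitivity indices of Gamboa, Klein, Lagnoux and Moreno measure how the inputs of a computer code affect an output that lies in a metric space. These authors estimate the indices by a ratio of U-statistics, whose asymptotic normality they deduce from Hoeffding's central limit theorem and the delta method. We give a self-contained proof of their theorem, under the same assumptions and with the same limiting variance. It needs no H\'ajek projection, no variance formula for U-statistics and no count of overlapping subsets. The sample is written in an array. Averaging over the rows gives the Gaussian limit, by Pythagoras' theorem. Comparing the rows with the columns gives the variance, by the Pick-Freeze identity on which the estimator is already built.
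\end{abstract}

\section{Introduction}

When the inputs of a numerical simulator are uncertain, one wants to know which of them are responsible for the variability of the result. Global sensitivity analysis answers this question by attaching an index to each group of inputs. Since the index has to be estimated from finitely many runs, a limit law for the estimation error is needed.

For a real output, the usual choice is the Sobol index \cite{sobol}, whose Pick-Freeze estimators are asymptotically Gaussian \cite{janon}. Indices that depend on the whole law of the output were studied in \cite{GKL} for vectors and in \cite{FGM} for Riemannian manifolds. In \cite{GKLM}, Gamboa, Klein, Lagnoux and Moreno brought these constructions under one definition, valid in any separable metric space. Their main result \cite[Theorem 2.4]{GKLM} is a central limit theorem for an estimator made of four U-statistics. It has since been applied to outputs in Wasserstein spaces \cite{FKL}.

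The proof in \cite{GKLM} takes a few lines because the work is done by the central limit theorem for vectors of U-statistics \cite[Theorem 7.1]{H48}. The standard proof of that theorem projects a U-statistic on the sums of functions of one observation. The error is then controlled by a variance formula, in which pairs of subsets of the sample are sorted by the size of their intersection (see \cite[Chapter 5]{serfling} or \cite[Chapter 12]{vdV}). In the shortest version that we know, one subtracts from the kernel its linear part, checks that the remainder is degenerate, and bounds the number and the covariances of the pairs of subsets that share at least two observations. See \cite[Section 3]{schein} for a recent account.

Here we prove the theorem of \cite{GKLM} without decomposing the kernels and without estimating a remainder. Let $v_n$ be $n$ times the variance of a U-statistic computed on $n$ observations, and choose $n$ so that $v_n$ is almost as small as possible. Cut a large sample into rows of length $n$ and average the U-statistics of the rows. The U-statistic of the whole sample cannot have a much smaller variance than this mean of independent variables. By Pythagoras' theorem the two are close, which gives asymptotic normality. In a square array, the mean over the rows is therefore close to the mean over the columns. A row and a column share exactly one observation, so they form a Pick-Freeze pair, and this identifies the variance. The only limit theorems used are the central limit theorem for i.i.d.\ real variables, L\'evy's continuity theorem and Slutsky's lemma.

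Several ingredients are borrowed. Averages over disjoint blocks were used by Hoeffding \cite{H63} to prove tail bounds. They also occur in distributed inference \cite{CP}, where they are analysed through the usual decomposition. The Pythagorean identity is that of Rao and Blackwell. It is familiar from Blom's incomplete U-statistics \cite{blom}, as are families of subsets that meet in at most one point. Choosing a nearly optimal block length is the idea of Fekete's subadditive lemma, and a similar blocking proves Newman's central limit theorem \cite{newman}. The asymptotic theory of optimal unbiased estimators \cite{portnoy,pfanzagl} is close in spirit to our argument on rows; we have not compared the proofs, and claim no priority for that step alone. What we have not seen elsewhere is the combination of rows and columns, which yields the limit law together with its variance.

Section \ref{sec:setting} recalls the index and its estimator, proves the theorem and compares the proof with the earlier one. Section \ref{sec:appli} specializes the statement to the usual indices, and Section \ref{sec:concl} concludes.

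\section{General setting}\label{sec:setting}

\subsection{The indices}

The definitions are those of \cite{GKLM}. Let $X_1,\dots,X_p$ be independent random elements and let $Z=f(X_1,\dots,X_p)$, where $f$ is measurable with values in a separable metric space $\mathcal X$. Write $P$ for the law of $Z$. Fix $\uu\subset\{1,\dots,p\}$ and put $X_\uu=(X_i)_{i\in\uu}$.

Let $m\geqslant 0$, and let $(a,x)\mapsto T_a(x)$ be a measurable real function on $\mathcal X^m\times\mathcal X$ that is square integrable for $P^{\otimes m}\otimes P$. For $m=0$ there is a single test function, and the integrals in $a$ are omitted. The index, denoted by $S^{\uu}_{2,GMS}$ in \cite{GKLM}, is
\[
S=\frac1D\int_{\mathcal X^m}\Var\bigl(\E[T_a(Z)\mid X_\uu]\bigr)\,dP^{\otimes m}(a),
\qquad
D=\int_{\mathcal X^m}\Var\bigl(T_a(Z)\bigr)\,dP^{\otimes m}(a).
\]
This definition requires $D>0$, which is understood throughout.

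\subsection{Estimation via U-statistics}

Let $V,W,W'$ be independent, with $W'$ distributed as $W$, and let $\varphi(V,W)$ be square integrable. Integrating first in $W$ and $W'$ gives the \emph{Pick-Freeze identity}
\begin{equation}\label{eq:pf}
\E\bigl[\varphi(V,W)\,\varphi(V,W')\bigr]=\E\bigl[\E[\varphi(V,W)\mid V]^2\bigr].
\end{equation}

Let $Z^\uu$ be the output obtained by keeping $X_\uu$ and redrawing the other inputs independently. Let $\ZZ_1,\ZZ_2,\dots$ be independent copies of $(Z,Z^\uu)$. With $\z_i=(z_i,z_i^\uu)$ and $a=(z_1,\dots,z_m)$, consider the kernels
\begin{align*}
\Phi_1(\z_1,\dots,\z_{m+1})&=T_a(z_{m+1})T_a(z_{m+1}^\uu), &
\Phi_2(\z_1,\dots,\z_{m+2})&=T_a(z_{m+1})T_a(z_{m+2}^\uu),\\
\Phi_3(\z_1,\dots,\z_{m+1})&=T_a(z_{m+1})^2, &
\Phi_4(\z_1,\dots,\z_{m+2})&=T_a(z_{m+1})T_a(z_{m+2}).
\end{align*}
Denote by $M(j)$ the number of arguments of $\Phi_j$, by $\Phi_j^s$ the average of $\Phi_j$ over all orderings of its arguments, and by $\theta_j$ the expectation of $\Phi_j^s(\ZZ_1,\dots,\ZZ_{M(j)})$. Fubini's theorem and \eqref{eq:pf} with $V=X_\uu$ give
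\begin{gather*}
\theta_1=\int\E\bigl[\E[T_a(Z)\mid X_\uu]^2\bigr]\,dP^{\otimes m}(a),\qquad
\theta_3=\int\E\bigl[T_a(Z)^2\bigr]\,dP^{\otimes m}(a),\\
\theta_2=\theta_4=\int\E[T_a(Z)]^2\,dP^{\otimes m}(a).
\end{gather*}
Hence $D=\theta_3-\theta_4$ and $S=(\theta_1-\theta_2)/D$. For $N\geqslant m+2$, the estimator is
\[
\widehat S_N=\frac{U_{1,N}-U_{2,N}}{U_{3,N}-U_{4,N}},
\qquad
U_{j,N}=\binom{N}{M(j)}^{-1}\sum_{1\leqslant i_1<\dots<i_{M(j)}\leqslant N}\Phi_j^s(\ZZ_{i_1},\dots,\ZZ_{i_{M(j)}}).
\]
It may be given any value when its denominator vanishes.

Finally, put $g=D^{-1}(1,-1,-S,S)^\top$, and let $\Gamma$ be the covariance matrix of the vector $\gamma$ with coordinates
\[
\gamma_j=M(j)\bigl(\E[\Phi_j^s(\ZZ_1,\dots,\ZZ_{M(j)})\mid\ZZ_1]-\theta_j\bigr),\qquad j=1,\dots,4.
\]
These are the $g$ and $\Gamma$ of \cite{GKLM}, since $g$ is the gradient of $(x,y,z,t)\mapsto(x-y)/(z-t)$ at $(\theta_1,\dots,\theta_4)$. As usual, $\mathcal N(0,0)$ is the point mass at $0$.

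\begin{theorem}[{\cite[Theorem 2.4]{GKLM}}]\label{th:clt}
Assume that $\Phi_j^s(\ZZ_1,\dots,\ZZ_{M(j)})$ is square integrable for $j=1,\dots,4$. Then
\[
\sqrt N\bigl(\widehat S_N-S\bigr)\cvloi\mathcal N(0,\sigma^2),\qquad \sigma^2=g^\top\Gamma g.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:clt}]
Fix $c\in\R^4$ and set, for $n\geqslant m+2$,
\[
H_n=\sum_{j=1}^4c_j(U_{j,n}-\theta_j),\qquad v_n=n\,\E[H_n^2],\qquad v=\inf_{n\geqslant m+2}v_n.
\]
The variable $H_n$ is a centered, square integrable, symmetric function of $\ZZ_1,\dots,\ZZ_n$. For a set $I$ of $n$ indices, let $H(I)$ be the same function of $(\ZZ_i)_{i\in I}$.

\medskip\noindent\emph{Step 1: Pythagoras.}
Let $N\geqslant n$. The average of $H(I)$ over all $n$-subsets $I$ of $\{1,\dots,N\}$ is $H_N$, because it gives equal weights to the terms of each $U_{j,N}$. By symmetry, $\E[H(I)H_N]$ does not depend on $I$, so it equals $\E[H_N^2]$. Thus any average $B$ of some of these $H(I)$ satisfies $\E[BH_N]=\E[H_N^2]$, and
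\begin{equation}\label{eq:pyth}
N\,\E\bigl[(B-H_N)^2\bigr]=N\,\E[B^2]-v_N\leqslant N\,\E[B^2]-v.
\end{equation}

\medskip\noindent\emph{Step 2: rows.}
Fix $n$ and write $1,\dots,N$ in rows of length $n$, discarding an incomplete last row. Let $R_N$ be the average of $H(I)$ over the rows $I$. It is a mean of $\lfloor N/n\rfloor$ i.i.d.\ centered variables of variance $v_n/n$. So, as $N\to\infty$, $N\,\E[R_N^2]$ tends to $v_n$ and $\sqrt N R_N$ tends in law to $\mathcal N(0,v_n)$. By \eqref{eq:pyth} and $|e^{\mathrm ix}-e^{\mathrm iy}|\leqslant|x-y|$, for every real $t$,
\[
\limsup_{N\to\infty}\Bigl|\E\bigl[e^{\mathrm it\sqrt NH_N}\bigr]-e^{-v_nt^2/2}\Bigr|\leqslant|t|\sqrt{v_n-v}.
\]
Since $v_n$ can be taken arbitrarily close to $v$, $\sqrt NH_N$ tends in law to $\mathcal N(0,v)$.

\medskip\noindent\emph{Step 3: columns.}
Take $N=n^2$, so that the array is a square, and let $C_N$ be the average of $H(J)$ over the columns $J$. Then $N\,\E[R_N^2]=N\,\E[C_N^2]=v_n$. A fraction $M(j)/n$ of the terms of $U_{j,n}$ involve $\ZZ_1$, so $\E[H_n\mid\ZZ_1]=c^\top\gamma/n$. Each row shares exactly one observation with each column. Taking this observation as $V$ in \eqref{eq:pf} gives
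\[
N\,\E[R_NC_N]=n^2\,\E\bigl[\E[H_n\mid\ZZ_1]^2\bigr]=c^\top\Gamma c.
\]
By the triangle inequality in $L^2$ and \eqref{eq:pyth}, applied to $B=R_N$ and to $B=C_N$,
\[
0\leqslant N\,\E\bigl[(R_N-C_N)^2\bigr]=2\,(v_n-c^\top\Gamma c)\leqslant4\,(v_n-v).
\]
Taking $v_n$ arbitrarily close to $v$ shows that $v=c^\top\Gamma c$.

\medskip\noindent\emph{Step 4: the ratio.}
Step 2 with $c=(0,0,1,-1)^\top$ implies that $D_N=U_{3,N}-U_{4,N}$ tends to $D>0$ in probability. Now take $c=g$. Since $\theta_1-\theta_2=SD$, we have $DH_N=U_{1,N}-U_{2,N}-SD_N$. Therefore
\[
\sqrt N\bigl(\widehat S_N-S\bigr)=\frac{D}{D_N}\,\sqrt NH_N
\]
on the event $\{D_N\neq0\}$, whose probability tends to one. The theorem follows from Steps 2 and 3 and Slutsky's lemma.
\end{proof}

\subsection{Comments}

The simplification lies in Steps 1--3, which replace Hoeffding's theorem together with its proof. Step 4 is the customary treatment of a ratio, and it could replace the delta method in the earlier proof as well.

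The projection proof can also be written briefly, so the gain is in what has to be constructed and estimated, more than in the number of lines. Even in its shortest form, that proof builds a remainder kernel, verifies that it is degenerate, expands the variance of its U-statistic over all pairs of subsets, and estimates the contribution of the pairs that overlap in two or more points. None of these operations occurs above. About the numbers $v_n$, we need to know in advance only that they are finite and nonnegative. In particular, we do not use their monotonicity, which Hoeffding derives from his variance formula \cite[Theorem 5.2]{H48}. Symmetry gives the inequality \eqref{eq:pyth}, and this one inequality gives both the Gaussian limit and, with \eqref{eq:pf}, its variance. Kernels of different orders and the case $\sigma^2=0$ need no separate treatment.

The projection proof does give something that ours does not, namely an $L^2$ bound of order $1/N$ on the difference between a centered U-statistic and its linear part. Theorem \ref{th:clt} neither states nor needs this bound.

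\section{Applications in classical frameworks}\label{sec:appli}

\paragraph{Sobol indices}
Take $\mathcal X=\R$, $m=0$ and $T(x)=x$. The assumption of Theorem \ref{th:clt} then amounts to $\E[Z^4]<\infty$. With $\mu=\E[Z]$, the vector $\gamma$ is distributed, up to an additive constant, as $(ZZ^\uu,\ \mu(Z+Z^\uu),\ Z^2,\ 2\mu Z)^\top$. Hence
\[
\sigma^2=\frac{\Var\bigl((Z-\mu)(Z^\uu-\mu)-S(Z-\mu)^2\bigr)}{\Var(Z)^2}.
\]
This is the variance found in \cite{janon} for the ratio of the empirical covariance to the empirical variance. The agreement is expected: $U_{1,N}-U_{2,N}$ and $U_{3,N}-U_{4,N}$ are these two quantities multiplied by $N/(N-1)$, so the two estimators coincide.

\paragraph{Cram\'er-von-Mises indices and manifolds}
In \cite{GKL}, $m=1$ and $T_a$ is the indicator of the orthant $\{x\in\R^k:x\leqslant a\}$. In \cite{FGM}, $m=2$ and $T_a$ is the indicator of a ball determined by two points of a manifold. The kernels are bounded in both cases, so Theorem \ref{th:clt} applies to $\widehat S_N$ whenever the index is defined.

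\section{Conclusion}\label{sec:concl}

The central limit theorem of \cite{GKLM} follows, at full strength, from the one for i.i.d.\ real variables by comparing the U-statistics with their averages over the rows and the columns of an array. The Pick-Freeze identity serves twice: applied to the code it produces the estimator, and applied to the U-statistics it produces the limiting variance. Steps 1--3 do not use the form of the kernels, so, with the Cram\'er-Wold device, they also prove Hoeffding's theorem for any finite family of square integrable kernels.

\end{document}
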